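# An Elementary Proof that the Optimal Translation Invariant Kernel Is a Finite Mixture of Cosines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation invariant kernel is determined by a measure on frequencies, so learning one for a support vector machine is an infinite-dimensional max-min problem. Ghiasi-Shirazi, Safabakhsh, and Shamsi (2010) showed that, for $l$ training samples, this problem has a saddle point whose measure has at most $l+1$ atoms. We give a short, self-contained proof of this result and of the general min-max theorem behind it. The mixture weights are obtained as the residuals of a least squares problem. The proof uses only compactness, the tangent inequality for convex functions, and linear dependence. It calls on no separation, duality, minimax, or Helly-type theorem, and on no topology for measures. It also removes Slater's condition and lowers the bound to $l-1$ atoms.

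**Keywords:** kernel learning, translation invariant kernels, saddle points, least squares, semi-infinite programming

## 1. Introduction

The accuracy of a support vector machine (SVM) depends heavily on its kernel, and much work has gone into choosing the kernel from the training data. When the candidates are mixtures of infinitely many basic kernels, one needs to know that a best mixture exists and has a finite description.

Lanckriet et al. (2004) optimized the margin over combinations of finitely many kernels. Micchelli and Pontil (2005) and Argyriou et al. (2005) admitted compact families of basic kernels and proved that finitely many members suffice. Ghiasi-Shirazi et al. (2010) treated translation invariant kernels, whose frequencies range over the whole of $\mathbb{R}^n$, and found that a finite mixture of cosines is optimal. Their proof uses the Banach-Alaoglu and Riesz theorems, the directional derivative of a maximum, Carathéodory's theorem, strict separation, and the Karush-Kuhn-Tucker (KKT) conditions. Later, Bullins et al. (2018) approximated the equilibrium of a related game by no-regret dynamics, and Kang and Xu (2025) applied the result of Micchelli and Pontil to Gaussian process models.

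The underlying convexity principle is older. Bohnenblust, Karlin, and Shapley (1950) considered a family of convex functions whose supremum has a positive lower bound on a compact convex subset of $\mathbb{R}^d$. They proved that some convex combination of at most $d+1$ members is positive on that set. Rockafellar (1965) extended results of this kind to unbounded sets, and Levin (1969) and Borwein (1981) used Helly's theorem to reduce semi-infinite programs to finite ones. The simplest earlier route to the kernel theorem that we know combines Helly's theorem with the theorem of the alternative of Fan et al. (1957).

In this work, we minimize the sum of the squared positive parts of the functions. The positive parts at the minimizer are already valid mixture weights. Moreover, all the functions that receive weight are positive at this one point, so surplus terms can be removed by looking only at their gradients there. Unbounded frequencies need no estimate, because the SVM constraints make infinite frequency indistinguishable from zero frequency.

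Our contribution is the proof. The statement of Lemma 1 is a case of the theorem of Bohnenblust et al., and Theorem 2 belongs to the same classical theory. The devices also have precedents. Sums of squared positive parts were used for games by Brown and von Neumann (1950), see also Nikaidô (1959), and for Lagrange multipliers by McShane (1973). Roudneff (2001) combined least squares with a dimension count to prove Tverberg's theorem. The step that removes surplus terms comes from the usual proof of Carathéodory's theorem.

The paper is arranged as follows. Table 1 collects the notation, and Section 2 states the learning problem. Section 3 contains the entire proof of the main theorem. Section 4 derives the consequences used in computation. Section 5 compares the proof with earlier ones, and Section 6 concludes.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | dimension of the inputs | $l$ | size of the training set |
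| $l_1,l_2$ | sizes of the two classes | $\alpha$ | SVM dual variable |
| $\gamma$ | frequency, or index of a basic kernel | $\mu$ | mixture weights |
| $\mathcal P(\Gamma)$ | Borel probability measures on $\Gamma$ | $\delta_\gamma$ | unit mass at $\gamma$ |
| $\mathbf 1$ | vector of ones | $j$ | $\sqrt{-1}$ |

Table 1: Notation

## 2. Admissible Kernels and the Learning Criterion

We use the setting of Ghiasi-Shirazi et al. (2010). Fix a norm on $\mathbb{R}^n$ and a continuous decreasing function $G_\beta:[0,\infty)\to[0,1]$ that equals $1$ at zero and tends to $0$ at infinity. The class $\mathcal K_\beta$ consists of the kernels

$$k_p(x,z)=\int_{\mathbb{R}^n} e^{j\gamma^T(x-z)}\,G_\beta(\|\gamma\|)\,dp(\gamma),\qquad p\in\mathcal P(\mathbb{R}^n).$$

Let $(x_1,y_1),\dots,(x_l,y_l)\in\mathbb{R}^n\times\{-1,1\}$ be a training set in which both labels occur, and put

$$\mathcal A:=\{\alpha\in\mathbb{R}^l:\ 0\le\alpha\le C,\ \ \alpha^Ty=0,\ \ \alpha^T\mathbf 1=2\}.$$

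This set is compact and convex. We assume $\max\{1/l_1,1/l_2\}\le C\le\infty$, which says exactly that it is nonempty. For a given $\tau\in[0,1]$, a kernel $k\in\mathcal K_\beta$ is *optimal* if it maximizes

$$\min_{\alpha\in\mathcal A}\Big\{(1-\tau)\sum_{u,u'}\alpha_u\alpha_{u'}y_uy_{u'}k(x_u,x_{u'})+\tau\alpha^T\alpha\Big\}.$$

Define

$$q(\gamma,\alpha):=G_\beta(\|\gamma\|)\Big|\sum_{u=1}^l\alpha_uy_ue^{j\gamma^Tx_u}\Big|^2,\qquad h(\gamma,\alpha):=(1-\tau)\,q(\gamma,\alpha)+\tau\alpha^T\alpha. \tag{1}$$

Both are convex quadratic forms in $\alpha$. Ghiasi-Shirazi et al. denote them by $\alpha^TG(\gamma)\alpha$ and $\alpha^TH(\gamma)\alpha$. For any function $g(\gamma,\alpha)$, we abbreviate $\int g(\gamma,\alpha)\,dp(\gamma)$ to $g(p,\alpha)$. The learning problem is then

$$\sup_{p\in\mathcal P(\mathbb{R}^n)}\ \min_{\alpha\in\mathcal A}\ h(p,\alpha). \tag{2}$$

A feasible pair $(\tilde p,\tilde\alpha)$ is a *saddle point* of $g$, with value $v$, if

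$$g(p,\tilde\alpha)\le v\le g(\tilde p,\alpha)\qquad\text{for all feasible }p\text{ and }\alpha. \tag{3}$$

Such a pair solves $\max_p\inf_\alpha g$ and $\min_\alpha\sup_p g$ simultaneously. Indeed, the left inequality bounds both values above by $v$, and the right inequality bounds both below by $v$.

## 3. Solving the Variational Problem

We first treat finitely many functions, then a compact family, and finally the family (1).

### 3.1 Obtaining the Weights by Least Squares

**Lemma 1** *Let $B\subseteq\mathbb{R}^d$ be nonempty, compact, and convex, and let $f_1,\dots,f_m:\mathbb{R}^d\to\mathbb{R}$ be convex and differentiable. If at each point of $B$ some $f_i$ is positive, then a convex combination of at most $d+1$ of the $f_i$ is positive throughout $B$.*

**Proof** Let $a$ minimize the differentiable function $F:=\sum_i\max\{f_i,0\}^2$ over $B$. The set $I:=\{i:f_i(a)>0\}$ is nonempty. Put

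$$\mu_i:=\frac{f_i(a)}{\sum_{k\in I}f_k(a)}\quad(i\in I),\qquad w:=\sum_{i\in I}\mu_i\nabla f_i(a).$$

Then $w$ is a positive multiple of $\nabla F(a)$. For $\alpha\in B$, the point $a$ minimizes $F$ on the segment from $a$ to $\alpha$, so $w^T(\alpha-a)\ge0$. Since convex functions lie above their tangent planes,

$$\sum_{i\in I}\mu_if_i(\alpha)\ \ge\ \sum_{i\in I}\mu_if_i(a)+w^T(\alpha-a)\ >\ 0\qquad\text{for all }\alpha\in B. \tag{4}$$

Every $f_i(a)$ in (4) is positive, so (4) holds for *any* probability vector $\mu$ on $I$ that yields the same $w$. Choose one with the smallest support. If the support had more than $d+1$ elements, there would be a nontrivial relation $\sum_i c_i(\nabla f_i(a),1)=0$ in $\mathbb{R}^{d+1}$, with $c$ vanishing off the support. The $c_i$ sum to zero, so some are positive. With $s:=\min\{\mu_i/c_i:c_i>0\}$, the probability vector $\mu-sc$ would yield the same $w$ and have smaller support, a contradiction. ■

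### 3.2 Constructing a Saddle Point

**Theorem 2** *Let $\Gamma$ be a nonempty compact Hausdorff space and let $A\subseteq\mathbb{R}^d$ be nonempty and convex. Let $g:\Gamma\times\mathbb{R}^d\to\mathbb{R}$ be such that each $g(\cdot,\alpha)$ is continuous and each $g(\gamma,\cdot)$ is convex and differentiable. Put*

$$v:=\inf_{\alpha\in A}\max_{\gamma\in\Gamma}g(\gamma,\alpha).$$

*Then some discrete $\tilde p\in\mathcal P(\Gamma)$ with at most $d+1$ atoms satisfies*

$$g(\tilde p,\alpha)\ge v\qquad\text{for all }\alpha\in A. \tag{5}$$

*For every $\tilde\alpha\in A$ attaining the infimum, $(\tilde p,\tilde\alpha)$ is a saddle point, and all atoms of $\tilde p$ are global maximizers of $g(\cdot,\tilde\alpha)$. Such an $\tilde\alpha$ exists if $A$ is compact.*

**Proof** Let $X$ be the product of $\Gamma^{d+1}$ with the simplex of probability vectors $(\mu_0,\dots,\mu_d)$. To obtain (5), we need a point of $X$ that satisfies all the closed conditions

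$$\sum_{i=0}^d\mu_i\,g(\gamma_i,\alpha)\ge t\qquad(\alpha\in A,\ \ t<v).$$

As $X$ is compact, it is enough to satisfy any finitely many of them. Let $B\subseteq A$ be the convex hull of the finitely many points $\alpha$ involved, and let $t$ be the largest level involved. Since $t<v$, the open sets $\{\alpha:g(\gamma,\alpha)>t\}$, $\gamma\in\Gamma$, cover the compact set $B$. Take a finite subcover and apply Lemma 1 to the corresponding functions $g(\gamma,\cdot)-t$. The resulting combination, padded with zero weights if necessary, is the required point of $X$. This proves (5).

If $\tilde\alpha$ attains the infimum, then $g(\gamma,\tilde\alpha)\le v$ for all $\gamma$, which together with (5) gives (3). The average $g(\tilde p,\tilde\alpha)$ is at least $v$, so $g(\gamma,\tilde\alpha)=v$ at every atom $\gamma$. Finally, $\max_\gamma g(\gamma,\cdot)$ is lower semicontinuous, being a supremum of continuous functions, and therefore attains its infimum when $A$ is compact. ■

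Taking $d=l$ and $A$ a polyhedron gives Theorem 2 of Ghiasi-Shirazi et al. (2010), without Slater's condition.[^1]

### 3.3 Moving Infinite Frequency to Zero

We can now prove the main theorem.

**Theorem 3** *The function $\max_{\gamma\in\mathbb{R}^n}h(\gamma,\cdot)$ is well defined on $\mathcal A$ and has a minimizer there. There is a probability measure $\tilde p=\sum_{i=1}^m\mu_i\delta_{\gamma_i}$ on $\mathbb{R}^n$, with $m\le l-1$, such that for every minimizer $\tilde\alpha$ the pair $(\tilde p,\tilde\alpha)$ is a saddle point of $h$ and each $\gamma_i$ is a global maximizer of $h(\cdot,\tilde\alpha)$. In particular, the supremum in (2) is attained, its two operations may be interchanged, and*

$$k(x,z)=\sum_{i=1}^m\mu_i\,G_\beta(\|\gamma_i\|)\cos\big(\gamma_i^T(x-z)\big) \tag{6}$$

*is an optimal kernel in $\mathcal K_\beta$.*

**Proof** Since $G_\beta$ vanishes at infinity, setting $q(\infty,\alpha):=0$ extends $q$ and $h$ continuously in $\gamma$ to the sphere $\Gamma:=\mathbb{R}^n\cup\{\infty\}$. The set $\mathcal A$ lies in the affine space $\{\alpha:\alpha^Ty=0,\ \alpha^T\mathbf 1=2\}$, which we identify with $\mathbb{R}^{l-2}$. Apply Theorem 2 with $g=h$, $A=\mathcal A$, and $d=l-2$.

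For every $\alpha\in\mathcal A$,

$$q(0,\alpha)=(\alpha^Ty)^2=0=q(\infty,\alpha). \tag{7}$$

Hence the maxima over $\Gamma$ are attained in $\mathbb{R}^n$, and an atom at $\infty$ can be moved to $0$ without changing $h(\tilde p,\cdot)$ on $\mathcal A$. This proves the assertions about $\tilde p$ and $\tilde\alpha$.[^2]

Since $h(-\gamma,\alpha)=h(\gamma,\alpha)$, dividing each weight $\mu_i$ equally between $\gamma_i$ and $-\gamma_i$ gives another optimal measure. Its kernel is (6). ■

## 4. Consequences for Computing the Kernel

The main theorem is now proved. This section recovers the companion results on which the numerical method of Ghiasi-Shirazi et al. (2010) rests.

### 4.1 Bounding the Frequencies

The pair in Theorem 3 remains a saddle point when $\mathbb{R}^n$ is replaced by any compact set containing the atoms. This applies in particular to a compact set $\Gamma_\beta$ containing the global maximizers of $h(\cdot,\alpha)$ for all $\alpha\in\mathcal A$, which gives their Theorem 6. We did not need such a set, but it is easy to exhibit one.

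**Proposition 4** *If $\tau<1$ and no input occurs with both labels, then such a set $\Gamma_\beta$ exists.*

**Proof** Let $c$ be the minimum of $\max_\gamma q(\gamma,\cdot)$ on $\mathcal A$, attained at $\alpha$. After equal inputs are collected, $\sum_u\alpha_uy_ue^{j\gamma^Tx_u}$ is a nontrivial combination of distinct exponentials. It is thus a nonzero analytic function of $\gamma$ and cannot vanish throughout a neighborhood of the origin. Since $G_\beta$ is positive near zero, $c>0$. For points of $\mathcal A$ we have $q\le4G_\beta(\|\gamma\|)$, and $h$ and $q$ have the same maximizers in $\gamma$. So we may take $\Gamma_\beta:=\{\gamma:G_\beta(\|\gamma\|)\ge c/4\}$. ■

Some condition on the data is necessary here: if $l=2$ and $x_1=x_2$, every frequency is a maximizer. Theorem 3 needs no such condition.

### 4.2 Reading the Weights from a Semi-infinite Program

In the setting of Theorem 2, or with $(g,\Gamma,A)=(h,\mathbb{R}^n,\mathcal A)$, consider

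$$\min_{\alpha\in A,\ t\in\mathbb{R}}\ t\qquad\text{s.t.}\quad t\ge g(\gamma,\alpha)\ \text{ for all }\gamma\in\Gamma. \tag{8}$$

**Corollary 5** *Let $(\tilde\alpha,\tilde t)$ solve (8), and let $S\subseteq\Gamma$ be a finite set containing the atoms of $\tilde p$. (Any finite set containing all global maximizers of $g(\cdot,\tilde\alpha)$ qualifies.) Let $(Q)$ be problem (8) with $S$ in place of $\Gamma$. Then the dual of $(Q)$ has a solution, and every dual solution $\mu$ is a probability measure on $S$ for which $(\mu,\tilde\alpha)$ is a saddle point of $g$ on $\mathcal P(\Gamma)\times A$.*

**Proof** Clearly $\tilde t=v$, and $\tilde\alpha$ attains the infimum defining $v$. The dual of $(Q)$ maximizes, over $\mu\ge0$, the function[^3]

$$D(\mu):=\inf_{\alpha\in A,\ t\in\mathbb{R}}\Big\{t+\sum_{\gamma\in S}\mu_\gamma\big(g(\gamma,\alpha)-t\big)\Big\}.$$

This is $-\infty$ unless the weights sum to one, and in that case $D(\mu)=\inf_{\alpha\in A} g(\mu,\alpha)\le g(\mu,\tilde\alpha)\le v$. By (5), $D(\tilde p)=v$. The dual solutions are therefore exactly the probability measures on $S$ that satisfy (5), and (3) follows as before. ■

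Together with Theorem 3, this gives Theorem 7 of Ghiasi-Shirazi et al. (2010).

### 4.3 Mixing Several Classes and Learning τ

A finite disjoint union of compact Hausdorff spaces is compact Hausdorff, and a function on it is continuous when it is continuous on each piece. Theorem 2 and Corollary 5 therefore apply directly to several compact families of positive semi-definite kernels at once, with at most $l-1$ atoms in total. This gives their Theorem 12.

To learn $\tau$ as well, take the sphere with payoff $q$ and add one isolated point with payoff $\alpha^T\alpha$. The measure with mass $\tau$ at that point and $(1-\tau)p$ on the sphere has payoff $h(p,\alpha)$. By Theorem 2 and (7), the joint maximum over $\tau$ and $p$ is attained with at most $l-1$ frequencies in $\mathbb{R}^n$. The multipliers in Corollary 5 are then $\tau$ and the weights of $(1-\tau)p$. This gives their Corollary 13.

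## 5. Comparison with Earlier Proofs

Table 2 lists what each proof needs, including the work done inside cited theorems.

| Task | Ghiasi-Shirazi et al. (2010) | Route through Helly's theorem | Section 3 |
|---|---|---|---|
| Finding the weights | derivative of a maximum, strict separation, KKT conditions | theorem of the alternative, via separation | least squares residuals |
| Counting the atoms | Carathéodory's theorem | Helly's theorem, via Radon partitions | one linear dependence |
| Attaining the supremum | Banach-Alaoglu and Riesz theorems | compactness of $X$ | compactness of $X$ |
| Unbounded frequencies | two lemmas and a theorem | needs a further argument | identity (7) |

Table 2: Ingredients of three proofs

The route through Helly's theorem reduces the family first. This takes a witness point for each of several subfamilies and a Radon partition of those points. It then finds the weights by a separate argument: one builds an auxiliary set in the space of function values, checks its convexity, separates it from an orthant, and checks the signs of the normal vector. Another route uses the minimax theorem of Sion (1958), but that theorem must itself be proved and leaves the atoms still to be counted.

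Lemma 1 finds the weights first, by a formula that makes them nonnegative. The single inequality (4) then shows both that they work and that they can be thinned. This shortcut uses differentiability in $\alpha$, which the classical theorems do not require. Differentiability is already a hypothesis of the theorem of Ghiasi-Shirazi et al., and it is automatic for kernels.

## 6. Conclusions

We proved from first principles that the problem of learning a translation invariant kernel has a saddle point, and that a mixture of at most $l-1$ cosines is optimal. Least squares supplies the weights, linear dependence bounds their number, and compactness passes to the optimal value. The result covers $\tau=0$, repeated inputs with conflicting labels, and every value of $C$ for which the SVM is feasible. We have not determined whether the special form of cosine kernels permits a bound smaller than $l-1$.

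[^1]: Their statement does not list attainment of the min-max value as a hypothesis, but their proof begins by assuming it. It cannot be omitted: for a one-point $\Gamma$, $A=[0,\infty)$, and $g=e^{-\alpha}$, there is no minimizer. It is automatic for the compact set $\mathcal A$, and (5) holds without it.

[^2]: Identity (7) takes the place of Theorem 1 of Ghiasi-Shirazi et al. (2010), which asserts that the matrices $\int H(\gamma)\,dp(\gamma)$, $p\in\mathcal P(\mathbb{R}^n)$, form a compact set. That assertion needs a correction. If $\tau<1$ and $G_\beta>0$ everywhere, then $\tau I_l$ is a limit of such matrices but is not one of them. By (7), the missing limits do not affect problem (2).

[^3]: We keep $\alpha\in A$ as an explicit constraint. Dualizing the linear constraints of $\mathcal A$ as well makes no difference. A finite convex program with finite value has no duality gap if some feasible point satisfies its nonaffine constraints strictly (Rockafellar, 1970, Theorem 28.2), as happens here for large $t$. The extra Lagrangian terms are nonpositive on $\mathcal A$, so the $\mu$-part of any solution of that dual also maximizes $D$.

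## References

A. Argyriou, C.A. Micchelli, and M. Pontil. Learning convex combinations of continuously parameterized basic kernels. In *Proceedings of the 18th Conference on Learning Theory*, pages 338–352, 2005.

H.F. Bohnenblust, S. Karlin, and L.S. Shapley. Games with continuous, convex pay-off. In *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, pages 181–192. Princeton University Press, 1950.

J.M. Borwein. Direct theorems in semi-infinite convex programming. *Mathematical Programming*, 21:301–318, 1981.

G.W. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, pages 73–79. Princeton University Press, 1950.

B. Bullins, C. Zhang, and Y. Zhang. Not-so-random features. In *International Conference on Learning Representations*, 2018. arXiv:1710.10230.

K. Fan, I. Glicksberg, and A.J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the American Mathematical Society*, 8:617–622, 1957.

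K. Ghiasi-Shirazi, R. Safabakhsh, and M. Shamsi. Learning translation invariant kernels for classification. *Journal of Machine Learning Research*, 11:1353–1390, 2010.

L. Kang and M. Xu. Optimal kernel learning for Gaussian process models with high-dimensional input. arXiv:2502.16617, 2025.

G.R.G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M.I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5:27–72, 2004.

V.L. Levin. Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. *Mathematics of the USSR-Sbornik*, 8:235–247, 1969.

E.J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

C.A. Micchelli and M. Pontil. Learning the kernel function via regularization. *Journal of Machine Learning Research*, 6:1099–1125, 2005.

H. Nikaidô. On a method of proof for the minimax theorem. *Proceedings of the American Mathematical Society*, 10:205–212, 1959.

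R.T. Rockafellar. Helly's theorem and minima of convex functions. *Duke Mathematical Journal*, 32:381–397, 1965.

R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

J.-P. Roudneff. Partitions of points into simplices with $k$-dimensional intersection. Part I: The conic Tverberg's theorem. *European Journal of Combinatorics*, 22:733–743, 2001.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
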